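# Balanced cutting planes from all simplex tableaux: one row is compact, two rows are not

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a linear extended formulation must be to imply the cuts from all simplex tableaux of a bounded mixed integer program. Nonbasic variables are treated as continuous. The cuts are balanced: the fractional part of the right hand side of the generating row lies in $[\eta,1-\eta]$ for a fixed $\eta>0$.

For split cuts with directions in an arbitrary finite set $\Pi$, we determine the worst-case size up to a polynomial. It is at most $|\Pi|$ times a polynomial in the encoding length. It exceeds $|\Pi|^{1/4}$ once $|\Pi|$ is larger than a fixed polynomial in the bit length of a direction. Hence one linear program of polynomial size implies all balanced one-row cuts. Two-row cuts can require size $2^{\ell^{\Omega(1)}}$ on instances of length $\ell$, even with only two integer variables, with fractional part exactly $1/2$, and after the cuts are weakened by an exponential factor.

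## 1 Introduction

We study the size of a linear program that can replace an entire family of cutting planes. The mixed integer set and its linear relaxation are

$$P_I:=\{(x,s)\in P: x\in\mathbb Z^p\},\qquad P:=\{(x,s)\in\mathbb R^p\times\mathbb R^m_+ : Ax+Bs=a\},$$

where $P$ is a rational polytope and $P_I\neq\emptyset$. A *simplex tableau* is given by nonbasic variables $s_j$, $j\in N$, that form affine coordinates on the solution space of the equations. It is *feasible* if the point with $s_N=0$ lies in $P$. The rows of the integer variables read

$$x=f+\sum_{j\in N}r^js_j .$$

A *direction* is a vector $\pi\in\mathbb Z^p$ with coprime entries. A set of directions never contains two parallel vectors. If $\pi f$ has fractional part $\varphi\ne0$, the tableau yields the split cut

$$\sum_{j\in N}\max\Big\{\frac{\pi r^j}{1-\varphi},\,-\frac{\pi r^j}{\varphi}\Big\}\,s_j\ \ge\ 1. \tag{1}$$

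We call the cut *$\eta$-balanced* if $\eta\le\varphi\le1-\eta$. Implementations commonly impose such a condition for numerical reasons.

When $\pi$ is a unit vector, (1) is Gomory's mixed integer cut with continuous nonbasic variables, and we call it a *one-row cut*. When $\pi$ has two nonzero entries, (1) is valid for the two-row set of Andersen, Louveaux, Weismantel and Wolsey [2]. These authors classified the facets of its convex hull and computed the vertices in polynomial time. For a single tableau, then, two rows can be described by a small linear program, just as one row can. A cutting plane method, however, has exponentially many tableaux at its disposal.

**Example 1:** Consider the following variant of an example in [15]:

$$x=\tfrac12+\sum_{i=0}^{n-1}2^iy_i,\qquad y\in[0,1]^n,\quad x\in\mathbb Z .$$

The vertex with support $T$ gives the one-row cut $\sum_{i\notin T}2^iy_i+\sum_{i\in T}2^i(1-y_i)\ge\frac12$. These $2^n$ cuts come from $2^n$ different disjunctions "$x\le k$ or $x\ge k+1$". The lift-and-project formulation uses two copies of $P$ for each disjunction, so it has exponential size. ■

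A *relaxation of size $R$* is a set $Q$ with $\operatorname{conv}(P_I)\subseteq Q\subseteq P$ that is the projection of a polyhedron defined by at most $R$ inequalities and any number of equations. Our main result is that, for balanced cuts, the number of directions governs the required size. The number of parallel disjunctions enters only through its logarithm.

- For fixed $\eta$ and every finite set $\Pi$ of directions, some relaxation satisfies all $\eta$-balanced cuts (1) with $\pi\in\Pi$, from all tableaux. Its size is $|\Pi|$ times a polynomial in the encoding lengths of $P$ and of the longest direction (Theorem 1).
- For all $p\ge2$ and $H\ge1$ there is a polytope of encoding length $(p\log 2H)^{O(1)}$ with the following property. Let $\Pi$ be any set of directions with entries bounded by $H$, and let $|\Pi|$ exceed a fixed polynomial in $p\log2H$. Then the cuts with $\pi\in\Pi$ and $\varphi=\frac12$ from feasible tableaux require size greater than $|\Pi|^{1/4}$. This remains true if their right hand side is lowered from $1$ to $|\Pi|^{-1/30}$ (Theorem 2).

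Single rows offer only $p$ directions, so their balanced cuts are implied by a linear program of polynomial size. Two rows offer exponentially many directions, and their cuts cannot even be approximated by such a program (Corollary 2). Thus a difference between one row and two rows that does not appear in a single tableau becomes exponential over all tableaux.

For 0/1 variables, the first result follows from the lift-and-project formulation [3]. For general integer variables the corresponding closure can be separated in polynomial time [6], but this does not provide a compact formulation. Hildebrand, Oertel and Weismantel [15, Remark 4] left its existence open for a set like Example 1. Corollary 1 answers their question.

For two integer variables, Bhardwaj and Narayanan [5] gave a linear-size formulation of the split closure of one two-row system. They also gave a formulation for general polyhedra whose size grows with the number of bases. Theorem 2 shows that no polynomial bound is possible there, even if the closure is replaced by a stronger relaxation. Rothvoss's lower bound for matchings [19] concerns one particular family of split cuts in a growing number of integer variables. Cevallos, Weltge and Zenklusen [7] approximate mixed integer hulls with few integer variables by small linear programs. Their error is relative to the width of the hull, whereas ours is relative to the depth of each cut.

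The results have some limits. The exponents $1$ and $1/4$ do not match. Only linear formulations are considered, and Theorem 1 bounds the size of a formulation without giving an algorithm to write it down. Strengthening (1) with integer nonbasic variables changes its direction, so strengthened cuts are not one-row cuts in our sense.

Section 2 collects two basic facts about relaxations. Section 3 proves the upper bound. Section 4 states the lower bound and proves a rank inequality for halfspaces. Section 5 expresses a linear form through local rules, and Section 6 uses these rules to construct the hard polytope. Logarithms are binary, and $[\,\cdot\,]$ denotes the indicator of a condition.

## 2 Basic properties of relaxations

The *nonnegative rank* of a matrix $M$ is the least $R$ such that $M(i,z)=\sum_{j=1}^Ru_j(i)v_j(z)$ with all $u_j,v_j\ge0$. The index sets may be infinite. We use the theorem of Yannakakis [20] in the following form.

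**Lemma 1** *Let $(h_i)$ be a family of affine functions that are nonnegative on $P_I$, and let $M(i,z):=h_i(z)$ for $z\in P_I$.*

*(i) If $M$ has nonnegative rank $R$, then some relaxation of size $m+R$ satisfies all $h_i\ge0$.*

*(ii) If a relaxation of size $R$ satisfies all $h_i\ge0$, then $M$ has nonnegative rank at most $R+1$.*

**Proof:** (i) Project the set $\{(z,v)\in P\times\mathbb R^R_+: h_i(z)=\sum_ju_j(i)v_j\text{ for all }i\}$. Finitely many of its equations imply the others.

(ii) By Farkas' lemma, each $h_i$ is, on the lifted polyhedron, a nonnegative combination of its $R$ slacks and the constant $1$. Evaluate these at a fixed lift of each $z$. ■

The next lemma lets us use tableau cuts without naming the tableaux. For $\varphi=\frac12$, the cut (1) reads $\sum_j2|\pi r^j|s_j\ge1$.

**Lemma 2** *Suppose the equations of $P$ imply $\pi x-b+\frac12=\sum_jc_js_j$, where $b\in\mathbb Z$. Suppose also that some point of $P$ has $s_j=0$ whenever $c_j\ne0$. If $Q\subseteq P$ satisfies $\sum_{j\in N}2|\pi r^j|s_j\ge\gamma$ for every feasible tableau with $\pi f=b-\frac12$, then $Q$ satisfies $\sum_j2|c_j|s_j\ge\gamma$.*

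**Proof:** Consider the vectors $c'$ that satisfy the same identity, have $c_jc'_j\ge0$ for all $j$, and vanish outside the support of $c$. They form a polyhedron inside an orthant. Hence some convex combination of its vertices $c^k$ satisfies $\sum_k\lambda_k|c^k_j|\le|c_j|$ for all $j$.

For a vertex $c^k$, the functions $s_j$ with $c^k_j\neq0$ are linearly independent on the solution space of the equations. They vanish on a nonempty face of $P$, and hence at a vertex of $P$. They can therefore be completed to the nonbasic variables of a feasible tableau. In this tableau $\pi f=b-\frac12$ and $\pi r^j=c^k_j$. Combining these cuts with the weights $\lambda_k$ proves the claim. ■

## 3 A compact relaxation for each direction

We treat a slightly larger family than (1). Let $S^+$ and $S^-$ be affine functions that are nonnegative on $P$ and satisfy $S^+-S^-=\pi x-k-\varphi$ on $P$, where $k\in\mathbb Z$ and $0<\varphi<1$. They give the mixed integer rounding inequality

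$$\varphi S^++(1-\varphi)S^-\ \ge\ \varphi(1-\varphi). \tag{2}$$

The cut (1) is the case $S^\pm=\sum_j\max\{\pm\pi r^j,0\}s_j$.

**Theorem 1** *Let $0<\eta\le\frac12$, let $L\ge16$ be an integer, and put $\Delta:=L^{1+\log(1/\eta)/\log\log L}$. Let $\Pi$ be a nonempty finite set of directions such that, for each $\pi\in\Pi$, the values of $\pi x$ on $P_I$ lie among $2^L$ consecutive integers. Then some relaxation of size $|\Pi|\,m\,\Delta^{O(1)}$ satisfies every inequality (2) with $\pi\in\Pi$ and $\eta\le\varphi\le1-\eta$. The implied constant is absolute.*

One can take $L$ polynomial in the encoding lengths of $P$ and of the longest direction. For fixed $\eta$ we have $\Delta=O(L^2)$.

Call a matrix *small* if it has nonnegative rank $\Delta^{O(1)}$, and write $M\succeq M'$ if $M-M'$ is small. The entrywise product of two small matrices is small, and so is a nonnegative combination of $\Delta^{O(1)}$ of them. A *rectangle* is the product of a set of rows and a set of columns. A nonnegative matrix is small if it is constant on each member of a partition into $\Delta^{O(1)}$ rectangles.

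The plan is to choose a side of the disjunction by a randomized comparison of $\pi x$ with $k$. The link between protocols and formulations is developed in [8]. Our comparison makes errors, and a bound on their probability is not enough. The bound must itself hold in the sense of $\succeq$.

We use the following result of Feige, Raghavan, Peleg and Upfal [9], in the form given in [4]. Two parties with distinct $n$-bit strings and shared random coins can find the first position where the strings differ, with error probability at most $\varepsilon$, by exchanging $O(\log(n/\varepsilon))$ bits. By Newman's sampling argument [17], the coins can be drawn uniformly from a set of size $O(n/\varepsilon^2)$. Recall that, for fixed coins, the pairs of inputs producing a given sequence of messages form a rectangle.

**Lemma 3** *Let $\theta:=\eta/10$. There is a random function $o(y,z)\in\{-1,0,\dots,L-1\}$ of two $L$-bit strings, whose seed is uniform on a set of size $\Delta^{O(1)}$, with the following properties.*

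*(i) For each seed, $o$ is constant on the members of a partition into $\Delta^{O(1)}$ rectangles, and $y_o\ne z_o$ whenever $o\ge0$.*

*(ii) For each position $l$, the matrix $[y_l\ne z_l]\,(\theta-\Pr(o<l))$ is small.*

**Proof:** Put

$$t:=\lceil\sqrt{\log L}\,\rceil,\qquad h:=\lceil\log L/\log t\rceil,\qquad \theta':=\theta/(2h),\qquad k:=\lceil\log(t/\theta')\rceil .$$

Both $hk$ and $tk$ are $O(\log\Delta)$. Pad the strings with zeros and place the positions, in order, at the leaves of a $t$-ary tree of height $h$.

A string determines a label in the field $\mathbb F_{2^k}$ at every node. A leaf carries its bit. A node of height $j$ whose children carry $a_0,\dots,a_{t-1}$ carries $\sum_ia_i\alpha_j^i$, where $\alpha_1,\dots,\alpha_h$ are independent uniform field elements. A node *differs* if its labels for $y$ and $z$ differ.

The parties follow a path $u_h,\dots,u_0$ from the root to a leaf. At $u_j$ they apply the quoted protocol, with error $\theta'$ and fresh coins $\omega_j$, to the $tk$ bits labelling the children. They use it to look for the most significant differing child, and move to the child that it returns. At the leaf they exchange their bits. If these differ, $o$ is the position of the leaf. Otherwise $o=-1$. The seed and the messages have $O(hk)$ bits, which proves (i).

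Fix $l$, and let $v_0,\dots,v_h$ be the path from leaf $l$ to the root. Define two events.

- $A_j$: the node $v_{j-1}$ differs and $v_j$ does not.
- $B_j$: some child of $u_j$ differs, and $u_{j-1}$ is not the most significant such child.

Fix the whole seed except $\alpha_j$. The conditional probability of $A_j$ is determined by the labels of the children of $v_j$ in the two strings. It is at most $t/2^k\le\theta'$, since a nonzero polynomial of degree less than $t$ has fewer than $t$ roots. These labels define at most $2^{2tk}$ rectangles. Averaging over the rest of the seed shows that $\theta'-\Pr(A_j)$ is small.

For $B_j$, fix the whole seed except $\omega_j$. Partition first by the messages that lead to $u_j$, and then by the labels of its children. This shows that $\theta'-\Pr(B_j)$ is small. The same partitions show that $[A_j]$ and $[B_j]$ are small for each seed.

It remains to prove, for each seed, that

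$$[y_l\ne z_l]\Big(\sum_{j=1}^h\big([A_j]+[B_j]\big)-[o<l]\Big) \tag{3}$$

is small. Refine the partition in (i) by the labels of both strings at all $u_j$ and $v_j$. There are still $\Delta^{O(1)}$ rectangles. Consider one on which $y_l\neq z_l$ and $o<l$.

- If some $v_j$ does not differ, the lowest such node gives $A_j$.
- Otherwise the root differs. If some $u_{j-1}$ does not differ, the highest such node gives $B_j$.
- Otherwise $o$ is the position of $u_0$. At the node $u_j=v_j$ where the paths separate, $u_{j-1}$ is less significant than the differing child $v_{j-1}$. This gives $B_j$.

In each case one fixed event holds on the entire rectangle and cancels the term $-[o<l]$. The remaining terms are small. Hence (3) is small, and (ii) follows by averaging and adding the matrices $[y_l\ne z_l](\theta'-\Pr(A_j))$ and $[y_l\ne z_l](\theta'-\Pr(B_j))$. ■

**Lemma 4** *Index the rows by $k\in\{0,\dots,2^L-2\}$ and $\varphi\in[\eta,1-\eta]$, and the columns by $z\in\{0,\dots,2^L-1\}$. There is a matrix $G$ such that $G$, $1-G$ and*

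$$(1-G)(1-\varphi)(k-z)+G\,\varphi\,(z-k-1) \tag{4}$$

*are small.*

**Proof:** Partition by the parities of $k$ and $z$, and let $y\in\{k,k+1\}$ have the parity of $z$. On each of the four rectangles, $y$ depends only on the row. Apply Lemma 3 to the binary expansions of $y$ and $z$.

Put $d_i:=z_i-y_i$ and $D_i:=\lfloor z/2^i\rfloor-\lfloor y/2^i\rfloor$, so that $D_i=2D_{i+1}+d_i$ and $D_L=0$. Let $\delta_i\in\{-4,\dots,3\}$ be congruent to $D_i$ modulo $8$. It depends only on the bits in positions $i,i+1,i+2$. Define

$$e_i:=[\,|\delta_i|\ge2\,],\qquad c_i:=2\delta_{i+1}+d_i-\delta_i .$$

Then $c_i\in\{0,\pm8\}$, and $c_i=0$ unless $e_{i+1}=1$. From $D_i-\delta_i=2(D_{i+1}-\delta_{i+1})+c_i$ we obtain, for $0\le j<L$,

$$z-y=2^j\delta_j+\sum_{l<j}2^ld_l+\sum_{i\ge j}2^ic_i. \tag{5}$$

Fix a seed, and refine the rectangles with $o\ge0$ by the bits that determine $\delta_o$. We work on one rectangle at a time. A true inequality that involves only a bounded number of bits of $y$ and $z$ holds in the sense of $\succeq$.

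Suppose $o\ge0$. Then $\delta_o$ is odd. Let $\sigma$ be its sign, and put $g_o:=|\delta_o|-1$ and $g_l:=1+\sigma d_l$ for $l<o$. These are nonnegative integers, and

$$\sigma\Big(2^o\delta_o+\sum_{l<o}2^ld_l\Big)=1+\sum_{l\le o}2^lg_l .$$

If $i\le o$ and $g_l=0$ for $i\le l\le\min\{i+2,o\}$, then $D_i\equiv\sigma\pmod 8$, so $e_i=0$. Thus the sum of these at most three numbers $g_l$ is always at least $e_i$. Summing with weights $2^i$ gives $2\sum_{l\le o}2^lg_l\succeq\sum_{i\le o}2^ie_i$. With (5) for $j=o$, this yields

$$\sigma(z-y)-1\ \succeq\ \tfrac12\sum_{i\le o}2^ie_i-4\sum_{i>o}2^ie_i. \tag{6}$$

Suppose $o=-1$. Since $\delta_0$ is even, $|\delta_0|\le4e_0$. Then (5) for $j=0$ gives

$$\pm(z-y)\ \succeq\ -4\sum_{i\ge0}2^ie_i. \tag{7}$$

Choose the *upper side* if $o\ge0$ and $\sigma=1$, or if $o=-1$ and $y=k+1$. Otherwise choose the *lower side*. Let $G$ be the probability of the upper side. Both $G$ and $1-G$ are small.

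The matrix (4) is the expectation of $\mu T$, where $(\mu,T)=(\varphi,\,z-k-1)$ on the upper side and $(\mu,T)=(1-\varphi,\,k-z)$ on the lower side. If $o\ge0$, then $T$ exceeds the left side of (6) by a constant $0$ or $1$. If $o=-1$, then $T=\pm(z-y)$. On each rectangle $\mu\in[\eta,1]$ depends only on the row. Therefore

$$\mu T\ \succeq\ \frac\eta2\sum_{i\le o}2^ie_i-4\sum_{i>o}2^ie_i\ \succeq\ 5\sum_i2^ie_i\big(\theta-[o<i]\big).$$

It suffices to show that each $e_i(\theta-\Pr(o<i))$ is small. The support of $e_i$ is a disjoint union of at most $64$ rectangles. Each lies in $\{y_l\ne z_l\}$ for some $l\ge i$. Since $\Pr(o<l)-\Pr(o<i)$ is small, Lemma 3(ii) completes the proof. ■

**Proof of Theorem 1:** Fix $\pi$. After subtracting the same integer from $\pi x$ and from $k$, we may assume that $z:=\pi x$ lies in $\{0,\dots,2^L-1\}$ on $P_I$. The slack of (2) has the two expressions

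$$S^++(1-\varphi)(k-z)\ =\ S^-+\varphi(z-k-1).$$

By Farkas' lemma, the matrices of the values of $S^+$ and $S^-$ have nonnegative rank at most $m+1$. For the rows with $k<0$, the second expression has nonnegative rank at most $m+3$. For the rows with $k\ge2^L-1$, the first expression does.

For the other rows, average the two expressions with weights $1-G$ and $G$. The slack is then $(1-G)S^++GS^-$ plus the matrix (4), so it has nonnegative rank $m\Delta^{O(1)}$. Sum over $\pi\in\Pi$ and apply Lemma 1(i). ■

**Corollary 1** *Fix $\eta>0$.*

*(i) Some relaxation of size polynomial in the encoding length of $P$ satisfies all $\eta$-balanced one-row cuts from all tableaux.*

*(ii) Suppose $p=1$, and at every vertex of $P$ the fractional part of $x$ lies in $\{0\}\cup[\eta,1-\eta]$. Then $\operatorname{conv}(P_I)$ has an extended formulation of polynomial size.*

**Proof:** For (i), let $\Pi$ consist of the unit vectors.

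For (ii), add the best integer bounds on $x$ to the relaxation of Theorem 1. Let $h\ge0$ be valid for $P_I$. Consider a point of the relaxation with $k<x<k+1$; points with $x\in\mathbb Z$ are already in $P_I$. Let $g(\xi)$ be the minimum of $h$ on $P\cap\{x=\xi\}$. This convex function is finite and nonnegative at $k$ and $k+1$. By hypothesis, it agrees with affine functions $g_0$ on $[k,k+\eta]$ and $g_1$ on $[k+1-\eta,k+1]$.

If $g_0=g_1$, then $h\ge g_0(x)\ge0$ at the given point. Otherwise $g_1-g_0=\kappa(x-k-\varphi)$ with $\kappa>0$ and $\varphi\in[\eta,1-\eta]$. Take $S^+=(h-g_0)/\kappa$ and $S^-=(h-g_1)/\kappa$. Then (2) becomes $h\ge g_0(x)+\kappa(1-\varphi)(x-k)$. The right side interpolates $g(k)$ and $g(k+1)$, so it is nonnegative at the given point. ■

**Example 1 (revisited):** All vertices have $x\in\frac12\mathbb Z$, so the mixed integer hull has an extended formulation of size $n^{O(1)}$. The same argument applies to the example of [15]. ■

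## 4 A lower bound in terms of the number of directions

The rest of the paper proves the following converse.

**Theorem 2** *There is an absolute constant $c$ such that, for all integers $p\ge2$ and $H\ge1$, there is a rational polytope $P$ with $p$ integer variables, encoding length at most $(p\log2H)^c$, and the following property. Let $\Pi$ be any set of directions with entries in $[-H,H]$ and $|\Pi|\ge(p\log 2H)^c$. Suppose a relaxation satisfies*

$$\sum_{j\in N}2|\pi r^j|\,s_j\ \ge\ |\Pi|^{-1/30}$$

*for every $\pi\in\Pi$ and every feasible tableau with $\pi f\in\mathbb Z+\frac12$. Then its size exceeds $|\Pi|^{1/4}$.*

In Section 3, a bounded matrix of low rank chose a side of each disjunction. We will construct a polytope on which every small relaxation must contain such a matrix. In this section we show that no such matrix exists when there are many directions.

**Notation 1** Let $Z$ be the least power of two with $Z\ge100p(2H+1)^p$. Put

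$$U:=Z^6,\qquad L:=\log(4U),\qquad D:=7\log Z,\qquad d:=8\log Z,\qquad W:=\{0,\dots,2^L-1\}^p .$$

These depend only on $p$ and $H$. Put $Y:=|\Pi|$, and note that $Y\le Z/100$ and $pH\le Z/100$. Let $\mathcal H$ be the set of pairs $(\pi,b)\in\Pi\times\mathbb Z$ for which the hyperplane $\pi x=b-\frac12$ meets $\operatorname{conv}(W)$.

The next proof combines the trace bound for perturbed identity matrices [1] with an orthogonality estimate. That halfspaces in fixed dimension can have exponentially small discrepancy was discovered by Hatami, Hosseini and Lovett [14].

**Lemma 5** *Let $G$ be an $\mathcal H\times W$ matrix of rank at most $\rho$ with entries in $[-K,K]$, and put $\varepsilon:=1/(8K\rho)$. Suppose that $G(\pi,b;z)$ is at least $1$ if $\pi z=b$, at least $-\varepsilon$ if $\pi z>b$, and at most $\varepsilon$ if $\pi z<b$. Then $Y\le8K^4\rho^3$.*

**Proof:** We have $K,\rho\ge1$, and we may assume $K^2\rho\le Y$. Apply John's ellipsoid theorem to the symmetric convex hull of the columns. This gives vectors with

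$$G(\pi,b;z)=\langle\xi_{\pi,b},\zeta_z\rangle,\qquad\|\zeta_z\|\le1,\qquad\|\xi_{\pi,b}\|\le\Gamma:=K\sqrt\rho .$$

Put $\xi_{\pi,b}:=0$ for $(\pi,b)\notin\mathcal H$. Let $T:=Z^3$, and for integers $u$ and $b$ define

$$\psi(u):=\operatorname{sgn}(u)\frac{\max\{T-|u|,0\}}{T^2},\qquad g_\pi(b):=\sum_u\psi(u)\,\xi_{\pi,b-u}.$$

Then $\|g_\pi(b)\|\le\Gamma$. Below, $z$ is uniform on $\{U,\dots,2U-1\}^p$. Translating $z$ by an integer vector $e$ changes the expectation of a function bounded by $1$ by at most $2\|e\|_1/U$.

*Step 1: $g_\pi$ correlates with $\zeta$.* There is an integer vector $e$ with $\pi e=1$ and $\|e\|_1\le2pH\le Z$. To find it, choose $i$ with $\pi_i\neq0$ and reduce the other coordinates of any solution modulo $\pi_i$. For fixed $z$, consider the submatrix

$$M_{jk}:=G(\pi,\pi z+j;\,z+ke),\qquad0\le j,k<T.$$

Its trace is at least $T$ and its rank is at most $\rho$. Hence $\sum M_{jk}^2\ge T^2/\rho$, and the mean of $|M_{jk}|$ is at least $1/(K\rho)$. By the sign conditions, the mean of $\operatorname{sgn}(k-j)M_{jk}$ is at least $1/(K\rho)-2\varepsilon-K/T$.

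Take expectations, and in each term translate $z+ke$ back to $z$. This gives

$$\mathbb E\,\langle g_\pi(\pi z),\zeta_z\rangle\ \ge\ \frac3{4K\rho}-\frac KT-\frac{2KTZ}{U}\ \ge\ \frac1{2K\rho}. \tag{8}$$

*Step 2: different directions are almost orthogonal.* Let $\pi\ne\pi'$. A nonzero $2\times2$ minor gives an integer vector $e$ with $\pi e=0$, $\|e\|_1\le2H$ and $1\le q:=\pi'e\le2H^2$. Put $J:=Z^4$. We claim that, for every $b$,

$$\Big\|\frac1J\sum_{i=0}^{J-1}g_{\pi'}(b+iq)\Big\|\ \le\ \Gamma\Big(\frac{4q}T+\frac{4T}J\Big)\ \le\ \frac{5\Gamma}Z. \tag{9}$$

The total variation of $\psi$ is at most $4/T$. Replacing $\psi$ by the average of $q$ consecutive translates therefore changes it by at most $4q/T$ in $\ell_1$ norm. After this replacement, the kernel in (9) is the average of $qJ$ consecutive translates of $\psi$. Since $\sum_u\psi(u)=0$, this kernel has at most $4T$ nonzero values, each of absolute value at most $1/(qJ)$. This proves (9).

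Now translate $z$ by $ie$ and average over $0\le i<J$. The value $\pi z$ does not change, so

$$\big|\mathbb E\,\langle g_\pi(\pi z),g_{\pi'}(\pi'z)\rangle\big|\ \le\ \Gamma^2\Big(\frac5Z+\frac{4JH}U\Big)\ \le\ \frac{\Gamma^2}Y .$$

It follows that $\mathbb E\,\|Y^{-1}\sum_\pi g_\pi(\pi z)\|^2\le2\Gamma^2/Y$. Averaging (8) over $\pi$ and applying the Cauchy–Schwarz inequality gives $1/(2K\rho)\le K\sqrt{2\rho/Y}$, which is the assertion. ■

## 5 Local rules for a linear form

Let $\beta=(\beta_1,\dots,\beta_{pL})$ denote the binary digits of a point of $W$. Let $w\in\Sigma^n$ be a word over an alphabet $\Sigma$ of size $q$. We take $q$ to be a power of two and regard $\Sigma$ as a vector space over $\mathbb F_2$.

**Definition 1** An *event* is one of the expressions $0$, $1$, $\beta_i$, $[w_v=e]$ or $1-[w_v=e]$. A *rule* is an equation $E=E'$ between two events. In the *linear reading* of an event, $\beta$ is real and $[w_v=e]$ is replaced by a real variable $\mu_v(e)$, subject to $\sum_e\mu_v(e)=1$. A *conjunction* $C$ of width $|C|$ is the indicator that $|C|$ given letters of $w$ take given values.

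Fix $(\pi,b)\in\mathcal H$, and expand

$$\tau(\beta):=2^{-D}(2\pi z-2b+1)=2^{-D}\sum_{i=0}^{pL}c_i\beta_i,\qquad\beta_0:=1,$$

in the digits of $z$. The $c_i$ are integers, $c_0$ is odd, and $\sum_i|c_i|\le16pHU<2^D$. In particular $|\tau|\le1$ on the unit cube.

**Lemma 6** *There are $n,q,M\le(pL)^{O(1)}$, depending only on $p$ and $H$, such that each $(\pi,b)\in\mathcal H$ has a system of at most $M$ rules $E_k=E'_k$ with the following properties.*

*(i) In the linear reading, $\tau(\beta)=\sum_k\omega_k(E_k-E'_k)$ identically, with constants $|\omega_k|\le1$.*

*(ii) If $\beta\in[0,1]^{pL}$ and $\tau(\beta)=0$, then some probability vectors $\mu_v$ satisfy all rules in the linear reading.*

*(iii) For $\beta\in\{0,1\}^{pL}$, let $V_\beta(w)$ be the number of violated rules. There are linear functionals $\Lambda_\beta$ on the real functions on $\Sigma^n$ with*

$$\Lambda_\beta(1)=1,\qquad\Lambda_\beta(V_\beta)=-\tau(\beta),\qquad|\Lambda_\beta(C)|\le q^d\ \text{ for every conjunction }C.$$

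*Moreover, if $|C|\le d$, then $\Lambda_\beta(C)\ge\tau(\beta)h_C(\beta)$, where $h_C$ is a polynomial of degree at most $2|C|$ with $|h_C|\le1$ on $\{0,1\}^{pL}$.*

The functional counts objects as if their number were fractional, as in Grigoriev's treatment of knapsack equations [13]. The repeated halving is related to the lower bounds on coefficients of Sherali–Adams proofs in [10].

**Proof:** *Construction.* Write $2^{-D}c_i=\sum_{l=1}^Dt_{il}2^{-l}$ with $t_{il}\in\{0,\pm1\}$, and put $a:=4d$. For $0\le i\le pL$ and $1\le l\le D$, create a *block* $(i,l)$ of $2a$ *switches*, each of which can be on or off.

We also create *markets*. A market has left and right *ports*, and each port is present or absent. A permanent port is always present.

- Market $(i,l)$ has two right ports for every switch of block $(i,l)$. They are present when that switch is on.
- For $l\ge2$, market $(i,l)$ has $a$ permanent left ports. It also has one left port for every switch of block $(i,l-1)$, present when that switch is on.
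- Market $(i,1)$ has $2a$ permanent left ports and one more left port, present when $\beta_i=1$.
- The *final market* has one left port for every switch of every block with $t_{il}\ne0$. The port is present when the switch is on if $t_{il}=1$, and when it is not on if $t_{il}=-1$. This market has $a':=a\cdot\#\{(i,l):t_{il}\ne0\}\ge a$ permanent right ports.

The presence of a port $v$ is thus an event $\operatorname{pr}(v)$.

The word has one letter for each switch, with legal values "on" and "off". It has one letter for each port, whose legal values are $\bot$ and the ports on the opposite side of its market. Unused letters, with $\bot$ as their only legal value, make $n$ independent of $(\pi,b)$. For every port $v$, opposite port $v'$ and illegal value $e$, the rules are

$$[w_v=v']=[w_{v'}=v],\qquad 1-[w_v=\bot]=\operatorname{pr}(v),\qquad[w_v=e]=0 .$$

The bounds on $n$, $q$ and $M$ follow because $D$ and $d$ are $O(L)$.

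*(i)* Define the *surplus* of a market as the sum of $\operatorname{pr}(v)$ over its left ports minus the sum over its right ports. It is a signed sum of the differences $E_k-E_k'$ of the rules of that market, each used once.

Let $y_{il}$ be the number of switches of block $(i,l)$ that are on, minus $a$, and let $y_{i0}:=\beta_i$. Market $(i,l)$ has surplus $\sigma_{il}=y_{i,l-1}-2y_{il}$. The final market has surplus $\sigma=\sum t_{il}y_{il}$. Since $2^{-l}\beta_i=y_{il}+\sum_{j=1}^l2^{j-l-1}\sigma_{ij}$, we obtain

$$\tau=\sigma+\sum_{i,j}\Big(\sum_{l\ge j}t_{il}2^{j-l-1}\Big)\sigma_{ij}.$$

All coefficients have absolute value at most $1$.

*(ii)* Put $\varepsilon_{il}:=2^{-l}\beta_i$. Give each switch of block $(i,l)$ the probability $(a+\varepsilon_{il})/(2a)$ of being on. Then every surplus is zero. In a market with total presence $S$ on each side, set $\mu_v(v'):=\operatorname{pr}(v)\operatorname{pr}(v')/S$ and $\mu_v(\bot):=1-\operatorname{pr}(v)$.

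*(iii)* Fix $\beta\in\{0,1\}^{pL}$. A *view* consists of

- states for some of the switches;
- a partial matching in each market, using only ports that are known to be present from these states and from $\beta$;
- a set of unmatched right ports of the final market, called *vacant*.

A view gives a matched port its partner as value. It gives the value $\bot$ to vacant ports, to ports known to be absent, and to unused letters.

Let $C$ be a conjunction with $|C|\le d$. If no view gives the letters of $C$ their prescribed values, set $\operatorname{wt}(C):=0$. Otherwise there is a unique smallest such view. It specifies at most $2|C|$ switches and at most $|C|$ edges and vacancies in total.

Suppose this view has $n^+_{il}$ switches on and $n^-_{il}$ switches off in block $(i,l)$, and $e_{il}$ edges in market $(i,l)$. Suppose it has $e$ edges and $u$ vacancies in the final market. With $(x)_k:=x(x-1)\cdots(x-k+1)$, set

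$$\operatorname{wt}(C):=\frac{(-\tau)_u}{(a')_{e+u}}\ \prod_{i,l}\frac{(a+\varepsilon_{il})_{n^+_{il}}\,(a-\varepsilon_{il})_{n^-_{il}}}{(2a)_{n^+_{il}+n^-_{il}}\ (2a+2\varepsilon_{il})_{e_{il}}}. \tag{10}$$

Because $a=4d$, all denominators are positive and the product over $(i,l)$ lies in $[0,1]$. Also $|(-\tau)_u|\le u!\le(a')_{e+u}$. Hence $|\operatorname{wt}(C)|\le1$.

We claim that the weights are consistent: if $|C|<d$, summing over all values of one further letter returns $\operatorname{wt}(C)$. This is clear if $C$ has no view, or if its view already determines the letter. Otherwise we sum the factors by which (10) changes.

- *A switch.* The two factors are $(a\pm\varepsilon_{il}-n^\pm_{il})/(2a-n^+_{il}-n^-_{il})$, and their sum is $1$. Summed over all unspecified switches of the block, the factors for "on" give $a+\varepsilon_{il}-n^+_{il}$, and those for "off" give $a-\varepsilon_{il}-n^-_{il}$.
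- *A port whose switch is unspecified.* First branch on the switch. If the port is absent, its value is $\bot$. If it is present, one of the following cases applies.
- *A present port of market $(i,l)$.* Count each unmatched opposite port as $1$ if it is known to be present. If its switch is unspecified, count it by the switch factor for being present. By the first case, the total is $2a+2\varepsilon_{il}-e_{il}$ on either side; on the left we use $\varepsilon_{i,l-1}=2\varepsilon_{il}$. The new edge contributes the reciprocal of this number.
- *A present left port of the final market.* There are $a'-e-u$ possible partners, each with factor $1/(a'-e-u)$.
- *A right port of the final market.* The possible partners, counted as above, total $a'+\tau-e$. A vacancy contributes $-\tau-u$. The sum is again the new denominator $a'-e-u$.

This proves consistency.

For a character $\chi$ of $\Sigma^n$ that depends on at most $d$ letters, let $\Lambda_\beta(\chi)$ be the sum of $\operatorname{wt}(C)\chi(C)$ over all assignments $C$ to these letters. For the other characters put $\Lambda_\beta(\chi):=0$, and extend linearly. By consistency, $\Lambda_\beta(C)=\operatorname{wt}(C)$ whenever $|C|\le d$. In particular $\Lambda_\beta(1)=1$. Every conjunction is an average of signed characters, so $|\Lambda_\beta(C)|\le q^d$.

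Each rule involves at most two letters. The only violation that a view can contain is the value $\bot$ at a right port of the final market. There are $a'$ such violations, each of weight $-\tau/a'$. Hence $\Lambda_\beta(V_\beta)=-\tau$.

Finally, let $|C|\le d$, and let $u$ be the number of right ports of the final market to which $C$ assigns $\bot$. If $u=0$, then $\operatorname{wt}(C)\ge0$ and we take $h_C:=0$.

If $u\ge1$, extract the factor $\tau$ from $(-\tau)_u$ and write $\operatorname{wt}(C)=\tau h_C$. The estimate above gives $|h_C|\le1$. Each letter of $C$, with its value, concerns at most one index $i$. So the existence of the view and the product in (10) depend on at most $|C|$ digits of $\beta$. The remaining factor is a polynomial of degree $u-1$ in $\tau$. Thus $h_C$ has degree at most $2|C|$. ■

## 6 The hard polytope

Let $X$ be the maximum of $1000$, $nq+1$, $M+1$ and $(pL+1)^2$. Then $X=(p\log2H)^{O(1)}$. Put

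$$\lambda:=X^{-300},\qquad A:=\{1,\dots,X^{1000}\}\times\Sigma .$$

We make no attempt to reduce these exponents. A *table* $y$ has an entry $y_{v,a}\in\Sigma$ for each letter $v$ and each $a\in A$. A *selector* $\alpha\in A^n$ reads the word $y_\alpha:=(y_{v,\alpha_v})_v$ from the table.

The next lemma turns nonnegative functions of the selector into nonnegative combinations of conjunctions. It is a variant, for one fixed table, of the results of Göös, Lovett, Meka, Watson and Zuckerman [11] and of Kothari, Meka and Raghavendra [16]. The greedy partition is as in [12], and the use of decaying Fourier coefficients follows [16].

**Lemma 7** *For every family of at most $2^X$ functions $u:A^n\to[0,1]$, there is a table $y$ with the following properties. For uniform $\alpha$, the word $y_\alpha$ is uniform. Every $u$ in the family satisfies*

$$\mathbb E\,(u(\alpha)\mid y_\alpha=w)=\sum_Cc_C\,C(w),\qquad\text{where } c_C\ge0\ \text{ and }\ \sum_{|C|=k}c_C\le\lambda^k\ \text{ for all }k\ge0 .$$

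**Proof:** Put $\kappa:=X^{611}$, $\theta:=X^{-303}$ and $t:=X^3$. Fix $u$, and give a set $S\subseteq A^n$ the mass $m(S):=|A|^{-n}\sum_{\alpha\in S}u(\alpha)$.

Start with $S=A^n$, and repeat the following while $m(S)>0$. Choose an inclusionwise maximal set $I$ of letters for which some $a\in A^I$ satisfies

$$m(S\cap\{\alpha_I=a\})\ge\kappa^{-|I|}m(S).$$

Then remove the *part* $S':=S\cap\{\alpha_I=a\}$ from $S$.

There are at most $|A|^n$ parts. When a part is removed we have $m(S)\le(\kappa/|A|)^{|I|}$. Hence the parts with $|I|=i$ have total mass at most $(\kappa/|A|)^i$. Let $\nu$ be the probability distribution on $S'$ proportional to $u$. By maximality, $\nu(\alpha_J=a')\le\kappa^{-|J|}$ for every $J$ disjoint from $I$ and every $a'\in A^J$.

Choose independent uniform $y'_{v,k}\in\Sigma$, and set $y_{v,(k,e)}:=y'_{v,k}+e$. For every outcome, $y_\alpha$ is uniform when $\alpha$ is uniform.

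Let $\chi$ be a character that depends on exactly $j\ge1$ letters, all outside $I$, and put $\hat\nu(\chi):=\mathbb E_\nu\,\chi(y_\alpha)$. This is a multilinear polynomial of degree $j$ in the independent uniform signs $\chi_v(y'_{v,k})$. The absolute values of its coefficients sum to at most $1$, and each is at most $(q/\kappa)^j$. Its second moment is therefore at most $(q/\kappa)^j$.

For such a polynomial, the hypercontractive inequality [18, Chapter 9] bounds the $L^t$ norm by $(t-1)^{j/2}$ times the $L^2$ norm. Hence

$$\Pr\big(|\hat\nu(\chi)|>\theta^j\big)\le\Big(\frac{tq}{\kappa\theta^2}\Big)^{tj/2}\le2^{-t}.$$

There are at most $2^X|A|^nq^n<2^t$ choices of a function, a part and a character. Fix a table for which $|\hat\nu(\chi)|\le\theta^j$ holds for all of them.

By Fourier inversion, the part $S'$ contributes

$$m(S')\,q^{|I|}\,[\,w_v=y_{v,a_v}\text{ for all }v\in I\,]\ \Big(1+\sum_{\chi\ne1}\hat\nu(\chi)\chi(w)\Big)$$

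to the conditional expectation, where $\chi$ ranges over the characters of the letters outside $I$. At most $(nq)^j$ of them depend on exactly $j$ letters, so $\sum_{\chi\neq1}|\hat\nu(\chi)|\le1$. Write the last factor as

$$\Big(1-\sum_{\chi\ne1}|\hat\nu(\chi)|\Big)+\sum_{\chi\ne1}|\hat\nu(\chi)|\,(1\pm\chi(w)).$$

Each $1\pm\chi$ is a nonnegative combination of conjunctions of width $j$, with coefficients summing to $q^j$. In the last factor, the coefficients of width $j$ therefore sum to at most $(nq^2\theta)^j\le(\lambda/2)^j$.

The factors $m(S')q^{|I|}$ with $|I|=i$ sum to at most $(q\kappa/|A|)^i\le(\lambda/2)^i$. Hence the total coefficient of width $k$ is at most $(k+1)(\lambda/2)^k\le\lambda^k$. ■

We now define $P$. It has the following variables and constraints.

- Variables $\beta\in[0,1]^{pL}$, divided into $p$ groups of $L$, with $x_i=\sum_{l=0}^{L-1}2^l\beta_{i,l}$.
- A probability vector $\mu_{v,a}$ on $\Sigma$ for every cell $(v,a)$ of a table.
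- A variable $\nu_{E,E'}\in[0,1]$ for every ordered pair of distinct expressions $E,E'$ among $0$, $1$, $\beta_i$, $\mu_{v,a}(e)$ and $1-\mu_{v,a}(e)$, with

$$\nu_{E,E'}-\nu_{E',E}=E-E'.$$

Slack variables put this polytope in the form of Section 1. It depends only on $p$ and $H$, and has encoding length $X^{O(1)}$. Only $x$ is required to be integer.

Every $z\in W$ and every table $y$ define a point of $P_I$. Take $x=z$, let $\beta$ be its binary digits, let $\mu_{v,a}$ be the point mass at $y_{v,a}$, and put $\nu_{E,E'}:=\max\{E-E',0\}$.

**Proof of Theorem 2:** Choose $c$ so that the bound on the encoding length holds and the hypothesis implies $Y\ge X^{200}$. Put $\gamma:=Y^{-1/30}$. Suppose a relaxation $Q$ of size $R\le Y^{1/4}$ satisfies the weakened cuts.

*Step 1: valid inequalities for $Q$.* Fix $(\pi,b)\in\mathcal H$ and a selector $\alpha$. Read the rules of Lemma 6 with $\mu_v:=\mu_{v,\alpha_v}$, and define

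$$S_{\pi,b,\alpha}:=\sum_k\big(\nu_{E_k,E'_k}+\nu_{E'_k,E_k}\big).$$

By Lemma 6(i), the equations of $P$ imply

$$\pi x-b+\tfrac12=2^{D-1}\sum_k\omega_k\big(\nu_{E_k,E'_k}-\nu_{E'_k,E_k}\big).$$

By the definition of $\mathcal H$, some $\beta\in[0,1]^{pL}$ has $\tau(\beta)=0$. Lemma 6(ii) then gives a point of $P$ with $S_{\pi,b,\alpha}=0$. So Lemma 2 applies, and since $|\omega_k|\le1$, the relaxation $Q$ satisfies

$$S_{\pi,b,\alpha}\ge\gamma2^{-D}.$$

At the point defined by $z$ and $y$, the left side equals $V_\beta(y_\alpha)$.

*Step 2: expansion in conjunctions.* Lemma 1(ii) gives

$$V_\beta(y_\alpha)-\gamma2^{-D}=\sum_{j=0}^Ru_j(\pi,b,\alpha)\,v_j(z,y),\qquad u_j,v_j\ge0 .$$

Discard the zero terms and scale so that $\max u_j=1$. Then $v_j\le M$.

There are at most $(R+1)|\mathcal H|\le Z^9\le2^X$ functions $u_j(\pi,b,\cdot)$. Fix the table $y$ that Lemma 7 provides for them. Conditioning on $y_\alpha=w$ gives, for all $w\in\Sigma^n$,

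$$V_\beta(w)-\gamma2^{-D}=\sum_Ca_C\,C(w),\qquad a_C:=\sum_jv_j(z,y)\,c_{j,C}(\pi,b)\ge0. \tag{11}$$

Evaluating at a word that satisfies $C$ shows $a_C\le M$. For every $k\ge0$, Lemma 7 also gives

$$\sum_{|C|>k}a_C\ \le\ 2(R+1)M\lambda^{k+1}\ \le\ 4XY^{1/4}\lambda^{k+1}. \tag{12}$$

*Step 3: a matrix that chooses a side.* Apply $\Lambda_\beta$ to (11). By (12), the conjunctions of width greater than $d$ contribute at most

$$4XY^{1/4}\lambda\,(q\lambda)^d\ \le\ \tfrac12Y^{1/4}2^{-d}\ \le\ \tfrac12\gamma2^{-D}$$

in absolute value. Here we used $2^d=2^DZ$ and $Y\le Z$. Lemma 6(iii) now gives

$$-\tau-\gamma2^{-D}\ \ge\ \tau\sum_{|C|\le d}a_Ch_C(\beta)-\tfrac12\gamma2^{-D}.$$

For $k\le d$, define the $\mathcal H\times W$ matrix

$$G_k(\pi,b;z):=-\frac4\gamma\Big(1+\sum_{|C|\le k}a_Ch_C(\beta)\Big).$$

The preceding inequality says that

$$(2\pi z-2b+1)\,G_d(\pi,b;z)\ \ge\ 2. \tag{13}$$

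*Step 4: truncation.* Let $k\ge0$ be the largest integer with $X^{k+2}\le Y^{1/100}$. Then $k\le d$. We check the hypotheses of Lemma 5 for $G_k$.

There are at most $X^k$ conjunctions of width at most $k$. Hence

$$|G_k|\ \le\ \frac4\gamma(1+MX^k)\ \le\ K:=Y^{0.05}.$$

As a function of $z$, each row of $G_k$ is a linear combination of the constant $1$ and the products of some $v_j(z,y)$ with a monomial of degree at most $2k$ in $\beta$. There are at most $(pL+1)^{2k}\le X^k$ such monomials. Hence

$$\operatorname{rank}G_k\ \le\ 1+(R+1)X^k\ \le\ \rho:=Y^{0.26}.$$

By the maximality of $k$ we have $X^{3(k+1)}>Y^{1/100}$, so $\lambda^{k+1}<1/Y$. Then (12) gives

$$|G_d-G_k|\ \le\ 16X\,Y^{1/4+1/30-1}\ \le\ Y^{-1/2}\ \le\ \frac1{8K\rho}.$$

With (13), this proves the three sign conditions of Lemma 5. That lemma yields $Y\le8K^4\rho^3=8Y^{0.98}$, which contradicts $Y\ge X^{200}$. ■

**Corollary 2** *For all sufficiently large $H$ there is a polytope with two integer variables and encoding length $(\log H)^{O(1)}$ with the following property. Every relaxation that satisfies the two-row split cuts (1) with $\varphi=\frac12$ from all feasible tableaux has size greater than $H^{1/4}$. This remains true if the right hand side of these cuts is lowered to $H^{-1/30}$.*

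**Proof:** Apply Theorem 2 with $p=2$ and $\Pi=\{(1,a):a=1,\dots,H\}$. ■

In particular, the bound applies to every relaxation that satisfies the facet inequalities of [2] for all feasible tableaux. By Corollary 1, for fixed $\eta$ the $\eta$-balanced one-row cuts of the same polytope are implied by a linear program of size $(\log H)^{O(1)}$.
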